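# Minimax Variance of (M)-estimators under General Designs: Leverage, Thinning and Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_\varepsilon$ be the class of error laws $(1-\varepsilon)\Phi+\varepsilon H$, and let $I_\varepsilon$ be the least Fisher information in this class. Donoho and Montanari studied regression with i.i.d. Gaussian predictors and $n/p\to m$. For $m$ above an unspecified $m_0(\varepsilon)$, they showed that the best-tuned Huber estimator has worst-case variance
$$\frac1{I_\varepsilon-1/m}\quad\text{if } mI_\varepsilon>1,\qquad \infty\quad\text{otherwise.}$$

We solve this minimax problem for every $m>1$ and for a wide class of designs with independent rows. The rows need not be Gaussian or identically distributed, and their coordinates may be dependent. The statistician may choose a different convex loss with bounded score for each observation, after seeing the whole design. If row $i$ has covariance $\Sigma_i/n$ and $mI_\varepsilon>1$, the minimax variance is $\operatorname{Tr}(C^*)/p$, where
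$$(C^*)^{-1}=\frac{I_\varepsilon}{n}\sum_{i=1}^n\frac{\Sigma_i}{1+\operatorname{Tr}(\Sigma_iC^*)/n}.$$
This equals the variance of least squares on uncontaminated data when each observation is kept with probability $I_\varepsilon$.

The value is attained by a Huber estimator with leverage-dependent thresholds of Schweppe's form, which can be computed without knowing the $\Sigma_i$. A common threshold is in general strictly worse. For all these designs the variance breaks down exactly when $mI_\varepsilon\le1$.

## 1. Introduction

Huber's 1964 paper [Hub64] determined where a residual should be capped in estimating a location. In regression one must also ask whether the cap should be the same for all observations. An observation of high leverage pulls the fit toward itself and so hides part of its own error. For this reason Schweppe and his colleagues [HSKF75] proposed a cap proportional to $\sqrt{1-\text{leverage}}$. The merits of such weights were later debated in fixed dimension; see [Hub83].

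When the number of parameters is proportional to the number of observations, leverages do not vanish. We show that a version of Schweppe's rule then solves Huber's minimax problem.

### 1.1 (M)-estimates of regression

We observe $Y=\mathbf X\theta_0+W$, where $\mathbf X\in\mathbb R^{n\times p}$ has rows $X_1,\dots,X_n$. The errors are independent of $\mathbf X$ and i.i.d. with law $F\in\mathcal F_\varepsilon$, for a fixed $\varepsilon\in(0,1)$. We study the estimators
$$\hat\theta\in\arg\min_\theta\sum_{i=1}^n\rho_i(Y_i-X_i\cdot\theta),\tag{1}$$
where each $\rho_i$ is even and convex, with score $\psi_i=\rho_i'$. Huber's score is $\psi_\lambda(t)=\max(-\lambda,\min(t,\lambda))$.

For fixed $p$, the minimax variance is proportional to $1/I_\varepsilon$. It is attained by $\psi_\kappa$, for a constant $\kappa=\kappa(\varepsilon)$ recalled in Section 2.

### 1.2 High-dimensional asymptotics

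From now on $n/p\to m\in(1,\infty)$. For Gaussian designs, the variance of (M)-estimates in this regime was found in [EKBBLY13, DM16]. Rigorous results covering Huber's loss appear in [TAH18, BK23a]. The choice of loss for a given error law is studied in [BBEKY13], and data-driven tuning in [BK23b].

Donoho and Montanari [DM15, Corollary 5.6] took $X_i\sim N(0,\mathrm{Id}/n)$ and a common Huber score. Writing $V_m$ for the per-coordinate variance, they obtained, for $m>m_0(\varepsilon)$ and $mI_\varepsilon>1$,
$$\inf_\lambda\sup_{F\in\mathcal F_\varepsilon}V_m(\psi_\lambda,F)=\frac1{I_\varepsilon-1/m}.\tag{2}$$

Later work goes beyond the isotropic Gaussian design for a *given* loss and error law. El Karoui [EK18] treated elliptical designs and showed that the risk depends on their geometry; see also [ADLS23]. Gaussian mixtures are treated in [LSG+21], and heteroscedastic errors in [ZVZ26]. Universality results hold for independent entries [HS23], or when projections of a row are assumed asymptotically normal [MS22]. To our knowledge, the minimax problem has not been solved for designs with unequal leverages.

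### 1.3 General designs

Let the rows be independent, and put $\Sigma_i=n\,\mathbb EX_iX_i^{\mathsf T}$. We use the following conditions, with a constant $K\ge1$.

- **(D1)** $K^{-1}\mathrm{Id}\preceq\Sigma_i\preceq K\,\mathrm{Id}$, and $\mathbb P(\|\mathbf X\|\le K)\to1$.
- **(D2)** $\max_i\sup_{\|M\|\le1}\mathbb E\,|X_i^{\mathsf T}MX_i-\operatorname{Tr}(\Sigma_iM)/n|\to0$.
- **(D3)** $\mathbb P(\sqrt n\,|X_i\cdot u|\le t)\le Kt$ for all unit vectors $u$ and all $t>0$.
- **(D4)** $X_i$ and $-X_i$ have the same law.

Condition (D2) is the usual hypothesis for the Marchenko–Pastur law with dependent coordinates [BZ08]; no rate is required. Condition (D4) can be dropped if $H$ is restricted to be symmetric.

For a suitable $K$, the conditions hold in the following examples whenever the spectra of the $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$.

- $\sqrt nX_i=\Sigma_i^{1/2}z_i$, where $z_i$ has independent symmetric unit-variance entries with bounded densities and sub-Gaussian norms. For (D3), see [RV15].
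- Arbitrary symmetric log-concave rows. Here (D1) follows from [ALPT11], and (D2) from the Poincaré inequality of [Kla23].
- Mixtures of these laws, by conditioning on the labels. This includes scale mixtures and Gaussian mixtures with non-commuting covariances.

Our main result, Theorem 5.1, has the following description. Form $J\subset\{1,\dots,n\}$ by keeping each index independently with probability $I_\varepsilon$. If $mI_\varepsilon>1$, then
$$\text{minimax variance over the estimators (1)}\;=\;\frac1p\operatorname{Tr}(\mathbf X_J^{\mathsf T}\mathbf X_J)^{-1}+o_P(1).\tag{3}$$
A minimax estimator uses Huber's score with thresholds
$$\hat\lambda_i=\kappa\sqrt{1-\ell_i},\qquad \ell_i=\text{leverage of row $i$ in the design }\mathbf X_{J\cup\{i\}}.\tag{4}$$
This is Schweppe's rule, with leverage computed in the thinned design.

### 1.4 Variance breakdown

Least squares on the thinned design requires $|J|\ge p$, so (3) suggests breakdown at $mI_\varepsilon=1$. We prove that if $mI_\varepsilon\le1$, no choice of losses in our class keeps the worst-case variance bounded. The critical curve of [DM15] is therefore the same for all these designs, although the variance below it is not.

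### 1.5 Illustration

Take $mI_\varepsilon=2$. Give half the rows $\Sigma_i=(1-d)\mathrm{Id}$ and the other half $\Sigma_i=(1+d)\mathrm{Id}$, so that $\mathbb E\mathbf X^{\mathsf T}\mathbf X=\mathrm{Id}$ for every $d$. By Corollary 5.2, the minimax variance is the value in (2) multiplied by $(1-d^2)^{-1/2}$.

| $d$ | 0 | 0.6 | 0.8 | 0.96 |
|---|---|---|---|---|
| minimax variance divided by (2) | 1 | 1.25 | 1.67 | 3.57 |
| threshold$/\kappa$, short rows | 0.707 | 0.816 | 0.866 | 0.935 |
| threshold$/\kappa$, long rows | 0.707 | 0.577 | 0.500 | 0.354 |

## 2. Reminders

### 2.1 The classical minimax problem

Throughout, $Z\sim N(0,1)$. Huber's constant $\kappa$ solves $(1-\varepsilon)\mathbb E(|Z|-\kappa)_+=\varepsilon\kappa$. Following [DM15], put
$$\bar A(k)=(1-\varepsilon)\mathbb E\psi_k(Z)^2+\varepsilon k^2,\qquad \bar B(k)=(1-\varepsilon)\mathbb P(|Z|\le k).$$
Gaussian integration by parts gives $\bar B(k)-\bar A(k)=k\{(1-\varepsilon)\mathbb E(|Z|-k)_+-\varepsilon k\}$. By [Hub64], $\bar B^2/\bar A$ has maximum $I_\varepsilon$, attained only at $\kappa$. Since $\bar B$ is concave, these facts give
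$$\bar A(\kappa)=\bar B(\kappa)=I_\varepsilon,\qquad \bar A(k)\le\bar B(k)\ \text{ and }\ \bar B(k)\ge I_\varepsilon k^2/\kappa^2\quad(0<k\le\kappa).\tag{5}$$

### 2.2 Effective scores

For a continuous score $\psi$ and $a\ge0$, define $\Psi(y;a)=\psi(r)$, where $r$ solves $r+a\psi(r)=y$. Up to the factor $a$, this is the regularized score of [DM15].

Call a loss *$L$-smooth* if it is even and convex, $\rho(0)=0$, and $\psi\in C^2$ with $|\psi|,|\psi'|,|\psi''|\le L$. For such a loss,
$$\Psi'(y;a)=\frac{\psi'(r)}{1+a\psi'(r)},$$
and $r$, $\Psi$, $\Psi'$ are Lipschitz in $(y,a)$ with constants depending only on $L$.

To *mollify at width $\delta$* means to convolve with a fixed smooth even probability density, rescaled to have support $[-\delta,\delta]$.

## 3. State Evolution for General Designs

Write $\langle M,M'\rangle=\operatorname{Tr}(MM')/n$, and $\Sigma[u]=n^{-1}\sum_iu_i\Sigma_i$ for $u\in\mathbb R^n$. As a proof device we penalize the error $h=\theta-\theta_0$ with a positive definite matrix $\Pi$:
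$$\mathcal M(\rho,\Pi)=\min_h\Big\{\sum_i\rho_i(W_i-X_i\cdot h)+\tfrac12h^{\mathsf T}\Pi h\Big\}.\tag{6}$$

**Definition 3.1.** Let $a,v\in[0,\infty)^n$. With $W\sim F$ independent of $Z$, put $y_i=W+\sqrt{v_i}Z$ and
$$b_i=\mathbb E\Psi_i'(y_i;a_i),\qquad c_i=\mathbb E\Psi_i(y_i;a_i)^2,\qquad R_i=y_i-a_i\Psi_i(y_i;a_i),$$
$$Q=(\Pi+\Sigma[b])^{-1},\qquad C=Q\,\Sigma[c]\,Q.$$
The pair $(a,v)$ is a *$\delta$-fixed point* if $|a_i-\langle\Sigma_i,Q\rangle|\le\delta$ and $|v_i-\langle\Sigma_i,C\rangle|\le\delta$ for every $i$.

**Theorem 3.2 (Correctness of state evolution).** *Assume (D1) and (D2), and fix $L,\delta>0$. Let the following be nonrandom, possibly depending on $n$:*

- *$L$-smooth losses $\rho_i$, and $L$-Lipschitz functions $\varphi_i:\mathbb R\to[0,1]$;*
- *a symmetric law $F$ with second moment at most $L$;*
- *symmetric matrices $\Pi,\Omega$ with $L^{-1}\mathrm{Id}\preceq\Pi\preceq L\,\mathrm{Id}$ and $\|\Omega\|\le L$.*

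*Let $h$ attain (6), and put $r=W-\mathbf Xh$. With probability tending to one, there is a $\delta$-fixed point for which each of*
$$\frac{h^{\mathsf T}\Omega h}n-\langle\Omega,C\rangle,\qquad \frac{|h|^2}n-\langle\mathrm{Id},C\rangle,\qquad \frac1n\sum_i\{\varphi_i(r_i)-\mathbb E\varphi_i(R_i)\}$$
*is at most $\delta$ in absolute value.*

The proof uses the leave-one-row-out expansion of [EKBBLY13, EK18]. The Gaussian term $\sqrt{v_i}Z$ comes from the errors, through Chatterjee's second-order Poincaré inequality [Cha09]. This is why we need no central limit theorem for the rows. That inequality was applied to fixed-design (M)-estimates in [LBEK18].

The next lemma allows the losses to depend on the design in an arbitrary way.

**Lemma 3.3.** *Let the design, $F$ and $\Pi$ be as in Theorem 3.2, and let $\mathcal N$ be a fixed finite set of $L$-smooth losses. For nonrandom $\rho\in\mathcal N^n$, put $\overline{\mathcal M}(\rho,\Pi)=\mathbb E\mathcal M(\rho,\Pi)$. If $\hat\rho\in\mathcal N^n$ is random and $(\mathbf X,\hat\rho)$ is independent of $W$, then*
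$$\mathcal M(\hat\rho,\Pi)-\overline{\mathcal M}(\hat\rho,\Pi)=o_P(n).$$

## 4. Least-Favorable State Evolution

### 4.1 The fixed point

Assume (D1) throughout this section. For $a\in[0,\infty)^n$, define
$$\mathcal T(a)=\Big(\frac{I_\varepsilon}n\sum_i\frac{\Sigma_i}{1+a_i}\Big)^{-1},\qquad \tau_i(a)=\langle\Sigma_i,\mathcal T(a)\rangle .$$
Taking the trace of $\mathcal T(a)^{-1}\mathcal T(a)$ gives
$$\frac{I_\varepsilon}n\sum_i\frac{\tau_i(a)}{1+a_i}=\frac pn.\tag{7}$$
Inequalities between vectors are coordinatewise.

**Lemma 4.1.** *If $nI_\varepsilon>p$, then $\tau$ has a unique fixed point $a^*$, and $a_i^*\le K^2p/(nI_\varepsilon-p)$. Moreover,*
$$a\le\tau(a)+\delta\ \Rightarrow\ 1+a\le(1+\delta)(1+a^*),\qquad a\ge\tau(a)-\delta\ \Rightarrow\ 1+a\ge(1-\delta)(1+a^*).$$

Equations of this form are familiar in random matrix theory [WCDS12], and the comparison argument follows Yates [Yat95]. When $mI_\varepsilon>1$, set
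$$C^*=\mathcal T(a^*),\qquad \lambda_i^*=\frac{\kappa}{\sqrt{1+a_i^*}}.$$
Then $\|C^*\|$ is bounded, and the $\lambda_i^*$ are bounded away from zero.

### 4.2 The saddle point

The first of the next two lemmas says that no contamination raises the covariance above $C^*$ under the thresholds $\lambda_i^*$. The second says that no convex losses bring it below $C^*$ under distant contamination.

**Lemma 4.2.** *Let $mI_\varepsilon>1$, $F\in\mathcal F_\varepsilon$ and $\Pi=\eta\,\mathrm{Id}$ with $0<\eta\le1$. Let $\psi_i$ be $\psi_{\lambda_i^*}$ mollified at width $\delta$. For small $\delta$, every $\delta$-fixed point satisfies*
$$b_i\ge\frac{I_\varepsilon}{\gamma(1+a_i^*)},\qquad Q\preceq\gamma C^*,\qquad C\preceq\gamma Q,\qquad\text{with }\gamma=1+O_\eta(\delta),$$
*uniformly in $F$ and in large $n$.*

Let $F_\mu\in\mathcal F_\varepsilon$ be the law whose contamination is uniform on $[-2\mu,-\mu]\cup[\mu,2\mu]$.

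**Lemma 4.3.** *Given $V<\infty$ and $\omega\in(0,1)$, there are $\mu,\eta,\delta>0$, depending only on $K,\varepsilon,V,\omega$, with the following property. Let $F=F_\mu$ and $\Pi=\eta\Omega$, where $K^{-1}\mathrm{Id}\preceq\Omega\preceq K\,\mathrm{Id}$. Let the losses be $L$-smooth for some $L$, with $|\psi_i|\le K$ and $\psi_i(2K)\ge1/K$. Then, for large $n$:*

1. *If $mI_\varepsilon>1$, every $\delta$-fixed point with $\langle\Omega,C\rangle\le V$ satisfies $C\succeq(1-\omega)^2C^*$.*
2. *If $mI_\varepsilon\le1$, no $\delta$-fixed point has $\langle\Omega,C\rangle\le V$.*

### 4.3 Thinning

**Lemma 4.4.** *Assume (D1)–(D3) and $mI_\varepsilon>1$. Let $J$ and $\hat\lambda_i$ be as in Section 1.3. For nonrandom $\Omega$ of bounded norm,*
$$\langle\Omega,(\mathbf X_J^{\mathsf T}\mathbf X_J)^{-1}-C^*\rangle\to0,\qquad \frac1n\sum_i|\hat\lambda_i-\lambda_i^*|\to0$$
*in probability.*

## 5. Minimax Variance of (M)-estimates

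Call an estimator (1) *$K$-regular* if:

- each $\rho_i$ is even, convex and $K$-Lipschitz, with $\rho_i(0)=0$ and $\rho_i(K)\ge1$;
- $(\mathbf X,\rho_1,\dots,\rho_n)$ is independent of $W$.

The losses may thus depend on $n$, on the whole design and on auxiliary randomness. Since $K$ may be enlarged, every fixed nonconstant even convex Lipschitz loss is covered. This includes all Huber losses and the absolute value.

For a nonrandom matrix $\Omega$ with $K^{-1}\mathrm{Id}\preceq\Omega\preceq K\,\mathrm{Id}$, put
$$\mathcal R(\hat\theta)=\frac1p(\hat\theta-\theta_0)^{\mathsf T}\Omega(\hat\theta-\theta_0),\qquad \mathcal V_n^*=\frac1p\operatorname{Tr}(\Omega C^*).$$
The per-coordinate variance corresponds to $\Omega=\mathrm{Id}$. All statements hold for every $\theta_0$ and every choice of minimizer in (1).

**Theorem 5.1.** *Let $n/p\to m\in(1,\infty)$, and assume (D1) and (D2).*

1. ***Attainment.*** *Suppose that $mI_\varepsilon>1$ and that (D3) and (D4) hold. Let $\hat\theta$ use Huber's score with the thresholds (4). Then for every $\omega>0$,*
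$$\sup_{F\in\mathcal F_\varepsilon}\mathbb P_F\{\mathcal R(\hat\theta)>\mathcal V_n^*+\omega\}\to0 .$$
*The same holds for any thresholds $\hat\lambda_i\in[0,\kappa]$ that are chosen independently of $W$ and satisfy $n^{-1}\sum_i|\hat\lambda_i-\lambda_i^*|\to0$ in probability. Without (D4), it holds with the supremum taken over symmetric $F$.*

2. ***Optimality.*** *Suppose that $mI_\varepsilon>1$. For every $\omega>0$ there is $\mu$, not depending on $n$, such that every sequence of $K$-regular estimators satisfies*
$$\mathbb P_{F_\mu}\{\mathcal R(\hat\theta)<\mathcal V_n^*-\omega\}\to0 .$$

3. ***Breakdown.*** *Suppose that $mI_\varepsilon\le1$. For every $V<\infty$ there is $\mu$ such that every sequence of $K$-regular estimators satisfies $\mathbb P_{F_\mu}\{\mathcal R(\hat\theta)\le V\}\to0$.*

The estimator in part 1 does not depend on $\Omega$, so it is minimax for all these quadratic losses at once. Lemma 4.4 turns the theorem into formula (3).

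**Corollary 5.2.** *Assume (D1)–(D4) and $mI_\varepsilon>1$. Suppose that $\Sigma_i=s_i\Omega$, and that the empirical law of the $s_i$ converges to the law of $S$. Then $\mathcal V_n^*\to\mathcal V^*$, the unique solution of*
$$\mathbb E\,\frac{S\mathcal V^*}{m+S\mathcal V^*}=\frac1{mI_\varepsilon},\tag{8}$$
*and the thresholds $\kappa(1+s_i\mathcal V^*/m)^{-1/2}$ are minimax.*

1. *If all $s_i=1$, then $\mathcal V^*=1/(I_\varepsilon-1/m)$, attained at $\lambda=\kappa\sqrt{1-1/(mI_\varepsilon)}$.*
2. *If $S$ is not constant, no fixed common threshold is minimax. For each $\lambda>0$ there are $\mu,\omega>0$ such that its Huber estimator has $\mathbb P_{F_\mu}\{\mathcal R(\hat\theta)\le\mathcal V^*+\omega\}\to0$.*

For Gaussian rows, part 1 recovers (2) without the restriction $m>m_0(\varepsilon)$.

## 6. Discussion

In fixed dimension, a loss of information by the factor $I_\varepsilon$ can be read in two equivalent ways: divide the variance by $I_\varepsilon$, or multiply the sample size by $I_\varepsilon$. Formula (3) shows that the second reading remains correct in the proportional regime.

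The discussion in [DM15] infers from the inefficiency of maximum likelihood that Huber's estimator is not minimax among (M)-estimators. Theorem 5.1 shows that, for their design, it is minimax among convex (M)-estimators with bounded scores. This remains so when the losses are tailored to the design.

The result has three limits. It says nothing about nonconvex estimators. Attainment uses (D3), which excludes discrete designs, although the lower bounds cover them. Finally, the lower bound on the $\Sigma_i$ matters, since a design made of blocks with different aspect ratios breaks down as soon as one block does.

## Appendix: Proofs

We repeatedly use the following fact: if $f$ is $\eta$-strongly convex, then its minimizer is within $|\nabla f(h)|/\eta$ of any point $h$.

### Proof of Theorem 3.2

**Step 0: smoothing the errors.** Write $W_i=q_0(\xi_i)$, with $\xi$ standard Gaussian and $q_0$ odd and nondecreasing. Given $\zeta>0$, truncation and mollification give an odd $q$ with $\mathbb E|q(\xi_1)-q_0(\xi_1)|\le\zeta$. The functions $q,q',q''$ are bounded in terms of $\zeta$ and $L$ only.

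Replacing $q_0$ by $q$ moves $h$ by $O(\sqrt{\zeta n})$, with probability tending to one. It changes $b_i$, $c_i$ and $\mathbb E\varphi_i(R_i)$ by $O(\zeta)$. The constants here depend only on $K$ and $L$. We may therefore assume $W_i=q(\xi_i)$. Constants below may depend on $K,L,\zeta$, and $\mathbb E_\xi$ denotes expectation given $\mathbf X$.

**Step 1: dependence on the errors.** Put $D=\operatorname{diag}(\psi_i'(r_i))$ and $G=(\Pi+\mathbf X^{\mathsf T}D\mathbf X)^{-1}$. Differentiating $\Pi h=\mathbf X^{\mathsf T}\psi(r)$ gives $\partial h/\partial W=G\mathbf X^{\mathsf T}D$. This has norm $O(1)$ for every $\mathbf X$, because $G\mathbf X^{\mathsf T}D\mathbf XG\preceq G$.

Since $h$ is odd in $\xi$, we have $\mathbb E_\xi h=0$. By the Gaussian Poincaré inequality, $\bar C=\mathbb E_\xi hh^{\mathsf T}$ has norm $O(1)$. Set
$$\bar G=\mathbb E_\xi G,\qquad a_i=\langle\Sigma_i,\bar G\rangle,\qquad v_i=\langle\Sigma_i,\bar C\rangle,$$
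and let $b,c,Q,C$ correspond to $(a,v)$.

Suppose $\|\mathbf X\|=O(1)$. Then $|h|=O(\sqrt n)$, and $U=\partial r/\partial W=\mathrm{Id}-\mathbf XG\mathbf X^{\mathsf T}D$ is bounded. For fixed bounded $M$, the functions
$$h^{\mathsf T}Mh/n,\qquad \langle M,G\rangle,\qquad n^{-1}\textstyle\sum_i\varphi_i(r_i)\tag{9}$$
are therefore $O(n^{-1/2})$-Lipschitz in $\xi$. Their conditional variances are $O(1/n)$.

For a fixed vector $z$, a second differentiation shows that the Hessian of $z\cdot h$ in $\xi$ is
$$\operatorname{diag}(q')\,U^{\mathsf T}\operatorname{diag}(\psi''(r)\circ\mathbf XGz)\,U\operatorname{diag}(q')+\operatorname{diag}(q''\circ D\mathbf XGz),\tag{10}$$
where $\circ$ is the entrywise product. Its norm is $O(\|\mathbf XGz\|_\infty)$.

**Step 2: deleting a row.** A superscript $(i)$ refers to the problem without observation $i$. We write $\approx$ when a difference tends to zero in probability given $\mathbf X^{(i)}$. The convergence is required to be uniform over $i$, over the losses, and over $\|\mathbf X^{(i)}\|\le K$. By (D2) we may assume $|X_i|^2\le K+1$ in proving such relations.

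If $M$ is a rectangular matrix of bounded norm, independent of $X_i$, then
$$\|MX_i\|_\infty\approx0.\tag{11}$$
To see this, fix $M$ and put $u_j=(MX_i)_j^2-\mathbb E(MX_i)_j^2$. For independent random signs $e_j$, we have $\max_j|u_j|\le\mathbb E_e|\sum_je_ju_j|$. Now apply (D2) to $M^{\mathsf T}\operatorname{diag}(e)M$, and use $\mathbb E(MX_i)_j^2=O(1/n)$.

Put
$$t_i=X_i\cdot h^{(i)},\qquad \alpha_i=X_i^{\mathsf T}G^{(i)}X_i,\qquad g=\mathbf X^{(i)}G^{(i)}X_i .$$
Then $|g|=O(1)$ and $\|g\|_\infty\approx0$. Consider
$$\tilde h=h^{(i)}+G^{(i)}X_i\,\Psi_i(W_i-t_i;\alpha_i).$$
At $\tilde h$, observation $i$ has score exactly $\Psi_i(W_i-t_i;\alpha_i)$. In the gradient of (6) at $\tilde h$, expand the other scores around $r^{(i)}$. The constant and linear terms cancel. What remains is $\sum_{j\ne i}X_j\,O(g_j^2)$, which has norm $O(\|g\|_\infty)$. Hence
$$|h-\tilde h|\approx0,\qquad \max_{j\ne i}|r_j-r_j^{(i)}|\approx0.\tag{12}$$

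It follows that $(\Pi+\sum_{j\ne i}D_jX_jX_j^{\mathsf T})^{-1}\approx G^{(i)}$ in operator norm. The Sherman–Morrison formula then gives
$$D_iGX_i\approx\Psi_i'(W_i-t_i;\alpha_i)\,G^{(i)}X_i.\tag{13}$$
It also shows that the trace norm of $(G-G^{(i)})/n$ is $\approx0$. The same holds for $(\bar G-\bar G^{(i)})/n$. It holds for $(\bar C-\bar C^{(i)})/n$ as well, because $|h-h^{(i)}|=O(1)$.

Call a bounded matrix $M=M(\mathbf X)$ *stable* if $\|M-M^{(i)}\|\approx0$ for some bounded $M^{(i)}$ depending only on $\mathbf X^{(i)}$. Deleting a row changes all the pairs $(a_j,v_j)$ by a uniformly small amount. So $\Sigma[b]$, $\Sigma[c]$ and $Q$ are stable. Bounded nonrandom matrices and products of stable matrices are also stable.

For stable $M$, condition (D2), the concentration in (9), and (11) give
$$X_i^{\mathsf T}MG^{(i)}X_i\approx\langle\Sigma_i,M\bar G\rangle,\qquad X_i^{\mathsf T}M\bar C^{(i)}X_i\approx\langle\Sigma_i,M\bar C\rangle,\qquad \|\mathbf X^{(i)}G^{(i)}M^{\mathsf T}X_i\|_\infty\approx0.\tag{14}$$
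In particular, $\alpha_i\approx a_i$.

**Step 3: normal approximation.** We use [Cha09, Theorem 2.2]. If $f\in C^2$ and $f(\xi)$ has a finite fourth moment and variance $\sigma^2>0$, then its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,\sigma^{-2}\,(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}.$$

Apply this, given $\mathbf X$, to any fixed linear combination of $t_i$ and $t_i'=X_i^{\mathsf T}Mh^{(i)}$, with $M$ stable. The gradient is bounded. The Hessian is bounded and is $\approx0$, by (10) and (14). A combination with vanishing variance is weakly close to normal in any case.

By the Cramér–Wold device, $(t_i,t_i')$ is asymptotically centered Gaussian given $\mathbf X$. It has bounded second moments and is independent of $W_i$. Write $\Psi_i=\Psi_i(W_i-t_i;a_i)$. Then (12), (14) and Gaussian integration by parts give
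$$\mathbb E_\xi\Psi_i'\approx b_i,\qquad \mathbb E_\xi\Psi_i^2\approx c_i,\qquad \mathbb E_\xi\Psi_it_i'\approx-b_i\langle\Sigma_i,M\bar C\rangle,\qquad \mathbb E_\xi\varphi_i(r_i)\approx\mathbb E\varphi_i(R_i).\tag{15}$$

**Step 4: the equations.** Work on the event $\|\mathbf X\|\le K$. All summands below have bounded second moments, so the relations above hold in $L^1$ and may be averaged over $i$.

The resolvent identity gives
$$\langle M,G-Q\rangle=\frac1n\sum_i\big\{b_i\langle\Sigma_i,QMG\rangle-D_iX_i^{\mathsf T}QMGX_i\big\}.\tag{16}$$
Take $\mathbb E_\xi$ and use (13)–(15). This shows that $\langle M,\bar G-Q\rangle\to0$ for stable $M$.

Next, $h^{\mathsf T}\Pi Mh=\sum_i\psi_i(r_i)X_i^{\mathsf T}Mh$. By (12) and (14), the $i$-th term is $\approx\Psi_it_i'+\Psi_i^2\langle\Sigma_i,M\bar G\rangle$. Thus (15) gives
$$\langle\Pi+\Sigma[b],M\bar C\rangle=\langle\Sigma[c],M\bar G\rangle+o(1)=\langle\Sigma[c],MQ\rangle+o(1).$$
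Taking $M=Q\Omega$, we obtain $\langle\Omega,\bar C-C\rangle\to0$.

Both limits hold in $L^1$, uniformly over bounded nonrandom test matrices. Hence $a_i^\circ=\langle\Sigma_i,Q\rangle$ and $v_i^\circ=\langle\Sigma_i,C\rangle$ satisfy
$$n^{-1}\sum_i(|a_i-a_i^\circ|+|v_i-v_i^\circ|)\to0.$$
Replacing $(a,v)$ by $(a^\circ,v^\circ)$ therefore changes $Q$ and $C$ by $o_P(1)$ in operator norm. So $(a^\circ,v^\circ)$ is an $o_P(1)$-fixed point. The three approximations in the theorem follow from the concentration in (9), from (15), and from the limit for $\bar C$. ∎

### Proof of Lemma 3.3

Changing the errors to $W'$ changes $\mathcal M$ by at most $L\sum_i|W_i-W_i'|$. So we may again assume $W_i=q(\xi_i)$. Then $\mathcal M$ is $O(\sqrt n)$-Lipschitz in $\xi$. With $f_\rho(\mathbf X)=\mathbb E_\xi\mathcal M(\rho,\Pi)$, it suffices to prove
$$\max_{\rho\in\mathcal N^n}|f_\rho-\mathbb Ef_\rho|=o_P(n).$$

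Let $\Delta_i=f_\rho-f_\rho^{(i)}$. By Step 1, for every design,
$$0\le\Delta_i\le\mathbb E_\xi\rho_i(W_i-t_i)=O(1+|X_i|).$$
Put $e_i(y;a)=\min_r\{\rho_i(r)+(y-r)^2/2a\}$, which is Lipschitz in $(y,a)$. Expanding the objective at $\tilde h$ to second order gives $\mathcal M-\mathcal M^{(i)}\approx e_i(W_i-t_i;\alpha_i)$. By Steps 2 and 3,
$$\Delta_i\approx\mathbb E\,e_i\big(W+\langle\Sigma_i,\bar C^{(i)}\rangle^{1/2}Z;\ \langle\Sigma_i,\bar G^{(i)}\rangle\big),$$
where the expectation is over $(W,Z)$. The right side does not depend on $X_i$. By uniform integrability, the approximation holds in conditional $L^1$.

Let $d_i$ be the martingale differences of $f_\rho$ for the filtration $\mathcal G_i=\sigma(X_1,\dots,X_i)$. Functions of $\mathbf X^{(i)}$ contribute nothing to $d_i$. Hence there are a constant $K_1$ and a sequence $\delta_n\to0$, both independent of $\rho$, such that
$$|d_i|\le K_1(1+|X_i|),\qquad \mathbb E(|d_i|\mid\mathcal G_{i-1})\le\pi_i:=\delta_n+K_1\mathbb P(\|\mathbf X\|>K\mid\mathcal G_{i-1}).$$
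By (D1), $\sum_i\pi_i=o_P(n)$. By (D2), the rows with $|X_i|^2>K+1$ contribute $o_P(n)$ to $\sum_i|d_i|$, uniformly in $\rho$.

The remaining terms $u_i=|d_i|\,1\{|X_i|^2\le K+1\}$ are bounded by a constant $K_2\ge1$. For $s>0$, convexity gives $\mathbb E(e^{su_i}\mid\mathcal G_{i-1})\le\exp(e^{sK_2}\pi_i)$. Apply Markov's inequality to the resulting supermartingale, and take a union bound over $\mathcal N^n$. With probability at least $1-e^{-n}$,
$$\max_\rho\sum_iu_i\le\frac{e^{sK_2}}s\sum_i\pi_i+\frac{n(1+\log|\mathcal N|)}s .$$
Let $n\to\infty$, and then $s\to\infty$. ∎

### Proof of Lemma 4.1

The map $\tau$ is increasing, so its iterates from $0$ increase. Each iterate satisfies $a\le\tau(a)$ and $\max_ia_i\le K^2\min_ia_i$. By (7), $\min_ia_i\le p/(nI_\varepsilon-p)$. The iterates therefore converge to a fixed point $a^*$ obeying the stated bound.

Suppose $a\le\tau(a)+\delta$, and let $\gamma=\max_i(1+a_i)/(1+a_i^*)$. Then $\mathcal T(a)\preceq\gamma\mathcal T(a^*)$, so $a\le\gamma a^*+\delta$. At a maximizing index, $\gamma=1+a_i-\gamma a_i^*\le1+\delta$. The other implication follows in the same way with the minimum. Taking $\delta=0$ proves uniqueness. ∎

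### Proof of Lemma 4.2

Since $\|Q\|\le1/\eta$ and $c_i\le\kappa^2$, all $a_i$ and $v_i$ are $O_\eta(1)$. So is
$$\gamma_0=\max\Big\{1,\ \max_i\frac{1+a_i}{1+a_i^*},\ \max_i\frac{1+v_i}{1+a_i}\Big\}.$$

The effective score satisfies $|\Psi_i(y)|\le\min\{|y|/(1+a_i),\lambda_i^*\}$. Its derivative is nonnegative, and equals $1/(1+a_i)$ for $|y|\le(\lambda_i^*-\delta)(1+a_i)$. The uncontaminated component of $y_i$ is normal with variance $1+v_i\le\gamma_0(1+a_i)$. Put
$$k_i^2=\frac{(\lambda_i^*)^2(1+a_i)}{\gamma_0}=\frac{\kappa^2(1+a_i)}{\gamma_0(1+a_i^*)}\le\kappa^2 .$$
Whatever the contamination,
$$c_i\le\frac{\gamma_0\bar A(k_i)}{1+a_i},\qquad b_i\ge\Big(1-\frac\delta{\lambda_i^*}\Big)\frac{\bar B(k_i)}{1+a_i}.$$

Let $\gamma=\gamma_0/(1-\delta/\min_i\lambda_i^*)$. By (5), $c_i\le\gamma b_i$ and $b_i\ge I_\varepsilon/\{\gamma(1+a_i^*)\}$. These inequalities give $C\preceq\gamma Q$ and $Q\preceq\gamma C^*$.

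The fixed-point relations now yield
$$a_i\le\gamma_0a_i^*+O_\eta(\delta),\qquad v_i\le\gamma_0a_i+O_\eta(\delta).$$
If $\gamma_0>1$, then $\gamma_0$ equals $1+a_i-\gamma_0a_i^*$ or $1+v_i-\gamma_0a_i$ for some $i$. Hence $\gamma_0\le1+O_\eta(\delta)$. ∎

### Proof of Lemma 4.3

Take a $\delta$-fixed point with $\langle\Omega,C\rangle\le V$, where $\delta\le1/2$ and $\mu\ge4K$. Constants depend only on $K,\varepsilon,V$.

**A priori bounds.** We have $v_i\le V_1:=K^2V+1$. Let $\bar a=\max_ia_i$. For $y\ge2K$,
$$\Psi_i(y;a_i)\ge\min\{1/K,(y-2K)/a_i\}.$$
Since $|y_i|\ge\mu$ with probability at least $\varepsilon/2$,
$$c_i\ge\frac\varepsilon2\min\Big\{\frac1K,\frac\mu{2\bar a}\Big\}^2 .$$
Also $V\ge K^{-2}(\min_ic_i)\langle\mathrm{Id},Q\rangle^2$ and $\bar a\le K\langle\mathrm{Id},Q\rangle+\delta$. Together these bound $\min(\bar a,\mu)$ by a constant. So for large $\mu$, $\bar a$ is bounded above and the $c_i$ are bounded away from zero, uniformly in $\mu$ and $\eta$.

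**A scalar inequality.** This step adapts Hampel's optimality argument for bounded scores [Ham74]. Drop the index $i$, and put $\sigma^2=1+v$ and $\Psi_\infty=\Psi(\mu/2)$. Here $o(1)$ refers to $\mu\to\infty$, uniformly in the score.

The contaminating density is at most $1/(2\mu)$, so it contributes at most $K/\mu$ to $b$. For the normal component, integrate by parts and split $Z=\psi_\kappa(Z)+(Z-\psi_\kappa(Z))$. The definition of $\kappa$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sigma b&\le(1-\varepsilon)\mathbb E\psi_\kappa(Z)\Psi(\sigma Z)+\varepsilon\kappa\Psi_\infty+o(1)\\&\le\bar A(\kappa)^{1/2}\{(1-\varepsilon)\mathbb E\Psi(\sigma Z)^2+\varepsilon\Psi_\infty^2\}^{1/2}+o(1)\\&\le(I_\varepsilon c)^{1/2}+o(1).\end{aligned}$$
Thus $b_i^2/c_i\le(I_\varepsilon+o(1))/(1+v_i)$.

**A matrix inequality.** The block matrix
$$\begin{pmatrix}\Sigma[c]+\Pi&\Sigma[b]+\Pi\\ \Sigma[b]+\Pi&\Sigma[b^2/c]+\Pi\end{pmatrix}$$
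is a sum of positive semidefinite matrices. Taking a Schur complement gives
$$Q(\Sigma[c]+\Pi)Q\succeq(\Sigma[b^2/c]+\Pi)^{-1}.$$
Both $\Sigma[c]$ and $\mathcal T(v)^{-1}$ are bounded below, while $\|\Pi\|\le K\eta$. So for $\mu$ large and $\eta,\delta$ small,
$$C\succeq(1-\omega)\mathcal T(v),\qquad v\ge\tau(v)-\omega .$$

If $mI_\varepsilon>1$, Lemma 4.1 gives $\mathcal T(v)\succeq(1-\omega)C^*$. This proves part 1.

In all cases, (7) gives $I_\varepsilon V_1/(1+V_1)\ge p/n-\omega$. We may assume $\omega<I_\varepsilon/\{2(1+V_1)\}$. The last inequality is then impossible for large $n$ when $mI_\varepsilon\le1$. This proves part 2. ∎

### An invertibility lemma

**Lemma A.1.** *Assume (D1) and (D3). For every $c_0>0$ there is $c_1>0$ such that, with probability tending to one, $\mathbf X_T^{\mathsf T}\mathbf X_T\succeq c_1\mathrm{Id}$ for all sets $T$ of at least $p+c_0n$ rows.*

*Proof.* For a unit vector $u$, (D3) gives $\mathbb E\exp\{-n(X_i\cdot u)^2/t^2\}\le Kt$. Hence $\mathbb P(|\mathbf X_Tu|\le t)\le e^n(Kt)^{|T|}$.

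Let $t<1/K$. Take a union bound over $T$ and over a $t/(2K)$-net of the sphere with at most $(5K/t)^p$ points. The total is at most $(2e)^n(5K^2)^p(Kt)^{c_0n}$, which tends to zero for small $t$. Outside these events, and on $\|\mathbf X\|\le K$, we have $|\mathbf X_Tu|\ge t/2$ for every unit $u$. ∎

### Proof of Lemma 4.4

Let $D_i=1\{i\in J\}$, $G=(\mathbf X_J^{\mathsf T}\mathbf X_J)^{-1}$ and $a_i=\langle\Sigma_i,G\rangle$. Let $G^{(i)}$ be the same inverse with $D_i=0$, and put $\alpha_i=X_i^{\mathsf T}G^{(i)}X_i$. Then $1-\ell_i=1/(1+\alpha_i)$.

By Lemma A.1, with probability tending to one, $G$ has norm $O(1)$ even after any two of the $D_j$ are changed. We work on this event. When applying (D2), we replace $G^{(i)}$ by zero if its norm exceeds the bound, which preserves its independence from $X_i$.

Changing one $D_j$ changes $G$ by a bounded matrix of rank one. It therefore moves each $a_i$, and $\mathcal T(a)$, by $O(1/n)$. So (D2) gives $\alpha_i-a_i\to0$ in $L^1$, uniformly in $i$. As in (16), for bounded nonrandom $M$,
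$$\langle M,G-\mathcal T(a)\rangle=\frac1n\sum_i(I_\varepsilon-D_i)\frac{\langle\Sigma_i,\mathcal T(a)MG\rangle}{1+a_i}+o(1).$$
Square the average on the right. In the $(i,j)$ term, setting $D_i=D_j=0$ inside the two fractions costs $O(1/n)$ and leaves mean zero when $i\ne j$. So the average tends to zero in $L^2$, uniformly in $M$.

Thus $n^{-1}\sum_i|a_i-\tau_i(a)|\to0$. For $a^\circ=\tau(a)$, this implies $\|\mathcal T(a^\circ)-\mathcal T(a)\|\to0$, and hence $\max_i|a_i^\circ-\tau_i(a^\circ)|\to0$. Lemma 4.1 gives $\max_i|a_i^\circ-a_i^*|\to0$. Both claims follow. ∎

### Proof of Theorem 5.1, part 1

It suffices to treat an arbitrary sequence $F_n\in\mathcal F_\varepsilon$. By Lemma 4.4, the thresholds (4) meet the stated condition. Under (D4), multiply each pair $(X_i,W_i)$ by an independent random sign. This leaves the objective unchanged, preserves the law of the design and its independence from the errors, and symmetrizes $F_n$. So assume that $F_n$ is symmetric.

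We fix $\eta$ small, then $\delta$ small in terms of $\eta$, and then let $n\to\infty$. All statements hold with probability tending to one.

**The penalized problem.** Let $\mathcal L(h)$ be the objective (1) at $\theta_0+h$. Let $\hat h_\eta$ minimize $\mathcal L(h)+\eta|h|^2/2$. Let $h$ solve (6) with $\Pi=\eta\,\mathrm{Id}$, with the scores of Lemma 4.2, and with the contaminating errors clipped to $[-1/\delta,1/\delta]$.

Both solutions have norm $O_\eta(\sqrt n)$. So at either one, at most $O_\eta(\delta^2n)$ fitted values exceed $1/(2\delta)$ in absolute value. On the other rows, the scores of the two problems differ by at most $\delta+|\hat\lambda_i-\lambda_i^*|$. Therefore
$$|\hat h_\eta-h|=O_\eta(\delta\sqrt n).\tag{17}$$
Theorem 3.2 and Lemma 4.2 now give
$$\hat h_\eta^{\mathsf T}\Omega\hat h_\eta/n\le\langle\Omega,C^*\rangle+O_\eta(\delta),\qquad |\hat h_\eta|=O(\sqrt n).\tag{18}$$
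Here and below, constants without the subscript $\eta$ depend on neither $\eta$ nor $\delta$.

**Counting residuals in the quadratic zone.** Consider any $\delta$-fixed point. By Lemma 4.2, $\|Q\|$ and the $a_i$ are bounded, and $b_i\ge5c_0$ for a constant $c_0>0$. Also
$$\sum_ia_ib_i=\operatorname{Tr}(\Sigma[b]Q)+O(\delta n)=p-\eta\operatorname{Tr}Q+O(\delta n).$$
Since $\Psi_i'(y_i;a_i)\le(1+a_i)^{-1}1\{|R_i|\le\lambda_i^*+\delta\}$, it follows that
$$\sum_i\mathbb P(|R_i|\le\lambda_i^*+\delta)\ge\sum_i(1+a_i)b_i\ge p+4c_0n .$$

The normal component of $F_n$ bounds each $c_i$ below, and $Q\succeq\mathrm{Id}/(1+K)$. So the $v_i$ are bounded below, and the $R_i$ have uniformly bounded densities. For a small constant $\beta>0$, apply Theorem 3.2 with $\varphi_i$ equal to $1$ on $|t|\le\lambda_i^*-3\beta$ and to $0$ on $|t|\ge\lambda_i^*-2\beta$. This shows that at least $p+3c_0n$ rows have $|r_i|\le\lambda_i^*-2\beta$.

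At most $O_\eta(\delta^2n)$ of these rows have a clipped error. By (17) and the condition on $\hat\lambda_i$, at least $p+2c_0n$ rows therefore satisfy
$$|W_i-X_i\cdot\hat h_\eta|\le\hat\lambda_i-\beta.\tag{19}$$

**Removing the penalty.** The argument is similar to the use of submatrix singular values in [BM12]. Let $|u|=\sqrt{\eta n}$. At most $K^2\eta n/\beta^2\le c_0n$ rows have $|X_i\cdot u|>\beta$. By (19), at least $p+c_0n$ residuals stay in the quadratic zone between $\hat h_\eta$ and $\hat h_\eta+u$.

Now $\nabla\mathcal L(\hat h_\eta)=-\eta\hat h_\eta$. Convexity and Lemma A.1 give, for all such $u$ and small $\eta$,
$$\mathcal L(\hat h_\eta+u)-\mathcal L(\hat h_\eta)\ge-O(\eta^{3/2}n)+\tfrac12c_1\eta n>0 .$$
So every minimizer of $\mathcal L$ lies within $\sqrt{\eta n}$ of $\hat h_\eta$. By (18),
$$\mathcal R(\hat\theta)\le\mathcal V_n^*+O(\sqrt\eta)+O_\eta(\delta).\qquad∎$$

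### Proof of Theorem 5.1, parts 2 and 3

Take $\mu$ and $\eta$ from Lemma 4.3. In part 2, use $V>\limsup_n\langle\Omega,C^*\rangle$. For any losses, let $h_\eta$ attain $\mathcal M(\rho,\eta\Omega)$, and let $\hat h$ be an unpenalized minimizer. Comparing the objectives at $h_\eta$, $h_{\eta/2}$ and $\hat h$ gives
$$h_\eta^{\mathsf T}\Omega h_\eta\le\frac4\eta\{\mathcal M(\rho,\eta\Omega)-\mathcal M(\rho,\eta\Omega/2)\}\le\hat h^{\mathsf T}\Omega\hat h.\tag{20}$$

Fix $\zeta>0$. By the Arzelà–Ascoli theorem and mollification, there is a finite set $\mathcal N$ of smooth losses with two properties. Its members satisfy $|\psi|\le K$ and $\psi(2K)\ge1/K$. Every loss allowed in a $K$-regular estimator is within $\zeta(1+t^2)$ of one member, for all $t$.

With probability tending to one, all penalized minimizers in question have residual vectors of squared norm $O(n)$. The constant does not depend on $\zeta$. Replacing each loss by its approximation therefore changes the two values in (20) by $O(\zeta n)$.

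Apply Lemma 3.3 to both values. Then take expectations in the left inequality of (20), for each nonrandom $\rho\in\mathcal N^n$. With probability tending to one,
$$\frac{\hat h^{\mathsf T}\Omega\hat h}n\ge\min_{\rho\in\mathcal N^n}\frac{\mathbb E\,h_\eta^{\mathsf T}\Omega h_\eta}n-O(\zeta).$$

The array attaining this minimum is nonrandom, so Theorem 3.2 applies to it with arbitrarily small $\delta$. By Lemma 4.3, the minimum is at least $(1-\omega)^2\langle\Omega,C^*\rangle-o(1)$ if $mI_\varepsilon>1$. It is at least $V-o(1)$ if $mI_\varepsilon\le1$. Since $\zeta$, $\omega$ and (in part 3) $V$ are arbitrary, multiplying by $n/p$ proves both claims. ∎

### Proof of Corollary 5.2

Here $C^*=\mathcal V_n^*\Omega^{-1}$ and $a_i^*=s_i\mathcal V_n^*p/n$. The equation for $C^*$ becomes (8) in the limit, and the left side of (8) is strictly increasing in $\mathcal V^*$. This proves everything except part 2.

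Suppose part 2 fails for some $\lambda$, and enlarge $K$ so that its estimator is $K$-regular. Use (20), mollify the score as in (17), and apply Theorem 3.2. This gives $\delta$-fixed points along a sequence with $n,\mu\to\infty$ and $\eta,\delta\to0$, for which $\limsup\langle\Omega,C\rangle\le\mathcal V^*/m$.

These fixed points are bounded, by the first step in the proof of Lemma 4.3. Their matrices $Q$ and $C$ are multiples of $\Omega^{-1}$. Along a subsequence, therefore, $a_i-s_ia\to0$ and $v_i-s_iv\to0$ uniformly, with $a>0$ and
$$mv=\frac{\mathbb E[Sc]}{(\mathbb E[Sb])^2}\le\mathcal V^*,$$
where
$$b=\frac{\bar B(k)}{1+Sa},\qquad c=\frac{(1+Sv)\bar A(k)}{(1+Sa)^2},\qquad k=\frac{\lambda(1+Sa)}{\sqrt{1+Sv}} .$$

By the Cauchy–Schwarz inequality and Section 2.1,
$$\frac1{mv}\le\mathbb E\frac{Sb^2}c\le I_\varepsilon\,\mathbb E\frac S{1+Sv}.$$
Since $mv\le\mathcal V^*$, equation (8) forces equality in both places. So $c/b$ is constant and $k=\kappa$ almost surely. But $k=\kappa$ gives $c/b=(\lambda/\kappa)^2(1+Sa)$. Hence $S$ is constant, a contradiction. ∎
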